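\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\Pp}{\mathbb P}
\newcommand{\Ee}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Om}{\Omega}
\newcommand{\hK}{\widehat K}
\newcommand{\op}{o_{\mathbb P}}
\newcommand{\Op}{O_{\mathbb P}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Factor Adjustment without a Factor Model: Location Tests for High-Dimensional Time Series with an Arbitrary Covariance Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
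\maketitle

\begin{abstract}
We determine how much cross-sectional dependence can be removed when testing the mean of a high-dimensional time series with no factor structure. The series is stationary and $\beta$-mixing, and linear forms in its sums over blocks of length $\ell$ have bounded kurtosis. The dimension and the eigenvalues $\lambda_j$ of the block covariance $\Om$ are arbitrary. We build a weight matrix from the product of two sample covariance matrices. Up to a mixing error, the resulting test has the separation rate of the known-covariance ridge Hotelling test at every ridge level $\gamma$ for which $1+\sum_j\lambda_j^2/(\lambda_j^2+\gamma^2)$ is at most a small multiple of $n/\ell$. Choosing $\gamma$ from the data costs a factor $\log\log n$. For $(\ell-1)$-dependent series whose eigenvalues are bounded by any given sequence, a matching lower bound gives the minimax sample size, up to absolute constants, for separation in any ridge Mahalanobis norm. In particular, for means orthogonal to the leading eigenvectors, order $n/\ell$ eigenvalues can be deleted from the classical rate $(\sum_j\lambda_j^2)^{1/2}/n$, and no test can delete more. This is possible even for spectra at which sample projections and plug-in ridge weights give no improvement.
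\end{abstract}

\section{Introduction}

Many questions about large panels reduce to testing whether a $p$-dimensional mean $\mu$ is zero. The statistic of Hotelling (1931) weights the sample mean by the inverse covariance and so discounts noisy directions. When $p$ exceeds the sample size $n$, the sample covariance has no inverse, and one must ask how much of this discounting can still be achieved.

For independent observations with covariance $\Om$, Bai and Saranadasa (1996) and Chen and Qin (2010) drop the weights. Such tests need $n\norm\mu^2\gtrsim\norm\Om_F$, which is optimal if $\mu$ may point in any direction (Laurent et al., 2012; Blanchard and Fermanian, 2023). Under strong dependence this threshold is set by the largest eigenvalues, even when $\mu$ is unrelated to them. Ridge weights were introduced by Chen et al. (2011) and analysed by Li et al. (2020) for $p$ proportional to $n$. For kernel embeddings, Hagrass et al. (2024) obtain known-covariance rates with a plug-in ridge, under conditions that keep $\sum_j\lambda_j/(\lambda_j+\gamma)$ below the sample size. For time series, Ayyala et al. (2017) and Wang and Shao (2020) calibrate unweighted statistics under serial dependence.

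Factor adjustment removes the large eigenvalues directly. Our starting point is Wang, Huang and Feng (2026), who project off the loading space estimated by the method of Lam and Yao (2012). They assume a fixed and consistently estimated number of factors, a common factor strength, noise with bounded spectrum, and $p=o(n^2)$. They note that spiked noise would need a further adjustment. Liu et al. (2026) treat pricing restrictions under similar conditions. For independent data, Aoshima and Yata (2018) remove a fixed number of spikes, and Wang and Xu (2018) identify the role of $p/n^2$. The closest result is that of P.~Wang (2027). He shows that nonnegative quadratic forms can lose power. He also shows that negative weights restore the known-covariance local power for $o(\sqrt n)$ components on a well-conditioned background, for Gaussian and certain other independent data.

These factor methods presuppose a division of the spectrum into a few factors and a remainder. No such division need exist: the eigenvalues may decay gradually, or there may be more factors than observations. This paper finds the limit of adjustment for an arbitrary spectrum. The answer is governed by
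\[
d(\gamma)=\sum_{j}\frac{\lambda_j^2}{\lambda_j^2+\gamma^2},
\]
where the $\lambda_j$ are the covariance eigenvalues of normalized sums over blocks of length $\ell$. The squares matter. For $\Om=I_p$ and $p\gg n$, the usual effective dimension $\sum_j\lambda_j/(\lambda_j+\gamma)$ is below $n$ only for $\gamma\gtrsim p/n$, whereas $d(\gamma)\le n$ already for $\gamma\ge\sqrt{p/n}$.

There are four contributions. The upper bounds assume stationarity and bounded kurtosis of linear forms, and hold up to an explicit $\beta$-mixing error. First, we estimate a ridge-type inverse of $\Om$ from $4m$ blocks with relative error of order $\{(1+d(\gamma))/m\}^{1/2}$, once this is small, in the norms that govern a test. The bound does not involve $p$, the trace or any eigengap. Second, we obtain a test with the known-covariance ridge rate whenever $1+d(\gamma)$ is a small multiple of $n/\ell$, and a version that adapts to $\gamma$ at the cost of a factor $\log\log n$. Third, for $(\ell-1)$-dependent series with any prescribed upper bounds on the eigenvalues, we determine the minimax sample size up to absolute constants. The lower bound holds for all tests, and it shows that the number of removable directions is of order $n/\ell$. Fourth, if $d(\gamma)\to\infty$ and $d(\gamma)=o(n/\ell)$, a sum statistic is asymptotically equal to its known-covariance version. In a factor model with well-conditioned noise, this allows $o(\min\{n/\ell,p\})$ factors of any strengths, with no upper limit on $p$.

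Several ingredients have precedents. Products of independent subsamples remove diagonal bias in the cross-data-matrix method of Yata and Aoshima (2010), and related unbiased polynomial estimates are used by Kong and Valiant (2018). Regularization of the squared covariance appears in Noskov et al. (2025), and the benefit of negative ridge penalties in Tsigler and Bartlett (2023). Our perturbation argument follows the analysis of random-design ridge regression (Hsu et al., 2014), with a lower-tail bound of the type in Koltchinskii and Mendelson (2015) and Oliveira (2016). Calibration by a held-out $t$-statistic is taken from Kim and Ramdas (2024).

Section~\ref{sec:model} gives the model and Section~\ref{sec:method} the tests. Section~\ref{sec:theory} states the results, and Section~\ref{sec:conc} concludes. Proofs are in the Appendix.

\section{Model}\label{sec:model}

Let $Y_1,\dots,Y_n$ be observations from a stationary series in $\R^p$ with mean $\mu$. The problem is to test $H_0:\mu=0$ against $H_1:\mu\ne0$. Fix a block length $\ell\ge1$ and a gap $0\le g\le\ell$, put $N=\lfloor n/(\ell+g)\rfloor$, and form
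\[
X_i=\ell^{-1/2}\sum_{t=1}^{\ell}Y_{(i-1)(\ell+g)+t},\qquad i=1,\dots,N.
\]
Each block has mean $\theta=\sqrt\ell\,\mu$ and covariance
\[
\Om=\sum_{|h|<\ell}(1-|h|/\ell)\Cov(Y_{t+h},Y_t),
\]
the Bartlett approximation to the long-run covariance. For independent data one takes $\ell=1$ and $g=0$. No structure is imposed on $\Om$. One example is the dynamic factor model
\begin{equation}\label{eq:factor}
Y_t=\mu+Af_t+\varepsilon_t,\qquad A\in\R^{p\times r},
\end{equation}
with centred factors and centred i.i.d.\ noise of covariance $\Sigma_\varepsilon$, independent of the factors. There $\Om=A\Om_fA^\top+\Sigma_\varepsilon$ for some $\Om_f\succeq0$.

Let $\lambda_1\ge\dots\ge\lambda_p\ge0$ be the eigenvalues of $\Om$, with $\lambda_j=0$ for $j>p$. For real $k\ge0$ and $\gamma>0$, define
\[
R(k)=\Big(\sum_{j>k}\lambda_j^2\Big)^{1/2},\qquad
\Delta(\gamma)=\mu^\top(\Om+\gamma I)^{-1}\mu .
\]
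The signal $\Delta(\gamma)$ interpolates between the squared Mahalanobis norm and a multiple of the squared Euclidean norm. The function $d$ is continuous and nonincreasing, and
\begin{equation}\label{eq:dR}
d(\gamma)\le k+R(k)^2/\gamma^2 .
\end{equation}
We write $Q_k$ for the projection onto the orthogonal complement of $k$ leading eigenvectors of $\Om$, and $\norm x_M^2=x^\top Mx$ for $M\succeq0$.

\section{Methodology}\label{sec:method}

The differences $Z_i=(X_{2i}-X_{2i-1})/\sqrt2$ do not depend on $\mu$. For an integer $m$, let
\[
S_a=\frac1m\sum_{(a-1)m<i\le am}Z_iZ_i^\top,\qquad a=1,\dots,4 .
\]
For $S,T\succeq0$, the eigenvalues of $TS$ are nonnegative, so we may define
\[
K_\gamma(S,T)=(\gamma^2I+TS)^{-1}(\gamma I+T).
\]
The estimated and the population weight matrices are
\[
\hK_\gamma=\tfrac12\{K_\gamma(S_1,S_2)+K_\gamma(S_2,S_1)\},\qquad K_\gamma=K_\gamma(\Om,\Om).
\]
The matrix $\hK_\gamma$ is symmetric, since $(\gamma^2I+TS)^{-1}T$ is symmetric and $(TS)^\top=ST$. It need not be positive semidefinite. The reason for the construction is that, for independent blocks, $S_1S_2$ is unbiased for $\Om^2$, while $S_1^2$ has a bias that grows with $\tr(\Om)/m$.

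The target $K_\gamma$ is a ridge inverse up to a factor of two. Put $s_\gamma=\norm{\Om^{1/2}K_\gamma\Om^{1/2}}_F$. Since $1\le(\lambda+\gamma)^2/(\lambda^2+\gamma^2)\le2$,
\begin{equation}\label{eq:K}
\begin{gathered}
(\Om+\gamma I)^{-1}\preceq K_\gamma\preceq2(\Om+\gamma I)^{-1},\qquad
d(\gamma)\le s_\gamma^2\le2d(\gamma),\\
K_\gamma\Om K_\gamma\preceq\min(\sqrt2,s_\gamma)\,K_\gamma .
\end{gathered}
\end{equation}

The \emph{split test} takes $m=\lfloor N/10\rfloor$ and computes
\[
w_\gamma=\hK_\gamma\,\frac1m\sum_{8m<i\le9m}X_i,\qquad
T_\gamma=\frac{\sum_{9m<i\le10m}w_\gamma^\top X_i}{\{\sum_{9m<i\le10m}(w_\gamma^\top X_i)^2\}^{1/2}},
\]
with $0/0=0$. Given a list of $J$ ridge levels, it rejects if some $T_\gamma$ exceeds the standard normal quantile $z_{1-\alpha/J}$. The \emph{fixed} version uses one deterministic level, so $J=1$. The \emph{adaptive} version uses the $J=1+\lceil\log_2m\rceil$ levels
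\[
\widehat\gamma_k=\inf\{\gamma\ge\gamma_0:\widehat d(\gamma)\le k\},\quad k=1,2,4,\dots,2^{J-1},\qquad
\widehat d(\gamma)=\tr\{S_3S_4(\gamma^2I+S_3S_4)^{-1}\}.
\]
The floor $\gamma_0>0$ can be arbitrarily small and enters no bound. Because $\widehat d\le m$, it is always on the list. We call $\gamma$ \emph{admissible} if it is the level of the fixed version or, for the adaptive version, if $\gamma\ge\gamma_0$.

Splitting costs a constant factor in signal strength. The \emph{sum statistic} avoids this cost by taking $m=o(N)$ and using all blocks after the first $4m$:
\[
T_S=\frac{\sum_{i\ne j}X_i^\top\hK_\gamma X_j}{\{2\sum_{i\ne j}(X_i^\top\hK_\gamma X_j)^2\}^{1/2}},\qquad 4m<i,j\le N .
\]
Let $T_S^\circ$ be the same statistic with $K_\gamma$ in place of $\hK_\gamma$.

\section{Theoretical results}\label{sec:theory}

\begin{assumption}[Serial dependence]\label{a:mix}
The series is strictly stationary. Let $\beta(k)$ be the total variation distance between the joint law of $(Y_t)_{t\le0}$ and $(Y_t)_{t\ge k}$ and the product of their laws. The mixing error is $\beta_n=N\beta(g+1)$.
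\end{assumption}

\begin{assumption}[Fourth moments]\label{a:mom}
For some $\kappa\ge3$ and all $v\in\R^p$, $\Ee\{v^\top(X_1-\theta)\}^4\le\kappa\norm v_\Om^4$.
\end{assumption}

\noindent\textit{Comment.} In model \eqref{eq:factor}, $\beta(k)$ is at most the coefficient of the factors, whatever $p$ is. Geometric $\beta$-mixing then gives $\beta_n\to0$ with $g\asymp\log n$. This is stronger than the $\alpha$-mixing assumed by Wang, Huang and Feng (2026). Assumption~\ref{a:mom} holds for Gaussian series, and for linear processes driven by independent standardized variables with fourth moments at most $\kappa$. Neither symmetry nor sub-Gaussian tails are needed.

\begin{theorem}[Estimation of the weight matrix]\label{t:K}
Let Assumptions~\ref{a:mix} and \ref{a:mom} hold, let $4m\le N$ and $\gamma>0$, and put $\epsilon=\{\kappa(1+d(\gamma))/m\}^{1/2}$ and $D=\hK_\gamma-K_\gamma$. For each $\eta\in(0,1)$ there are $c,C>0$, depending only on $\eta$, with the following property. If $\epsilon\le c$, then for each fixed $x\in\R^p$, with probability at least $1-\eta-\beta_n$,
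\[
\norm{\Om^{1/2}D\,\Om^{1/2}}_F\le C\epsilon s_\gamma,\qquad
\norm{Dx}_\Om\le C\epsilon\norm{K_\gamma x}_\Om,\qquad
|x^\top Dx|\le C\epsilon\,x^\top K_\gamma x .
\]
\end{theorem}

With $x=\theta$, these bounds control the null variance of a quadratic statistic, its extra variance under the alternative, and its mean.

\begin{theorem}[Size and power of the split test]\label{t:test}
Let Assumptions~\ref{a:mix} and \ref{a:mom} hold, with $N\ge10$ and $\alpha,\eta\in(0,1/2)$. Put $L=\log(eJ)$. There is a constant $C$ depending only on $(\kappa,\alpha,\eta)$ such that both versions of the split test satisfy the following.

(i) Under $H_0$, the rejection probability is at most $\alpha+CL^{3/2}m^{-1/2}+\beta_n$.

(ii) If $\mu\ne0$ and some admissible $\gamma$ satisfies
\begin{equation}\label{eq:power}
n\ge C\ell\{1+d(\gamma)\},\qquad n\Delta(\gamma)\ge CL\sqrt{d(\gamma)},
\end{equation}
then the rejection probability is at least $1-\eta-\beta_n$.
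\end{theorem}

Here $L=1$ for the fixed version and $L=O(\log\log n)$ for the adaptive one. The direction of $\mu$ is unrestricted. By Lemma~\ref{l:lower}(i), a separation $n\Delta(\gamma)\gtrsim\sqrt{d(\gamma)}$ is necessary even when $\Om$ is known. The first condition in \eqref{eq:power} is therefore the only price that the fixed version pays for not knowing $\Om$, apart from constants. The next two theorems show that no test pays less.

Fix any nonzero sequence $\bar\lambda_1\ge\dots\ge\bar\lambda_p\ge0$, and define $\bar d$ and $\bar R$ from it as $d$ and $R$ were defined. Let $\mathcal P$ be the class of strictly stationary series with $\beta(\ell)=0$ that satisfy Assumption~\ref{a:mom} with $\kappa=9$ and have $\lambda_j\le\bar\lambda_j$ for all $j$. On this class the split test is used with $g=\ell-1$ and $\alpha=0.05$. For $\gamma,\rho>0$, let $n^*$ be the least $n\ge\ell$ for which some test has size at most $0.1$ on $\mathcal P$ and power at least $0.9$ at every law in $\mathcal P$ with $\Delta(\gamma)\ge\rho$.

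\begin{theorem}[Minimax sample size at every spectrum]\label{t:minimax}
There is an absolute constant $C$ such that, for all $p$, $\bar\lambda$, $\ell$, $\gamma$ and $\rho$,
\[
\frac{\Psi}{213}\le n^*\le C\Psi,\qquad
\Psi=\inf_{t\ge\gamma}\Big[\ell\{1+\bar d(t)\}+\frac{t}{\gamma\rho}\sqrt{\bar d(t)}\Big].
\]
The adaptive split test with $\gamma_0\le\gamma$, which uses neither $\bar\lambda$ nor $\rho$, meets both error requirements when $n\ge CL\Psi$.
\end{theorem}

\begin{theorem}[Number of removable directions]\label{t:delete}
There are absolute constants $c,C>0$ for which the following statements hold.

(i) Let $k$ be an integer with $1\le k\le cn/\ell$ and $\bar R(k)>0$. The fixed split test with $\gamma=\bar R(k)/\sqrt k$ has size at most $0.1$ on $\mathcal P$. Its power is at least $0.9$ at every law in $\mathcal P$ with
\[
n\norm{Q_{2k}\mu}^2\ge C\bar R(k).
\]

(ii) Let $n\ge\ell$ and $0<nu^2\le\bar R(62n/\ell)/62$, where $u>0$. Every test of size at most $0.1$ on $\mathcal P$ has power at most $0.7$ at some law in $\mathcal P$ with $\norm\mu=u$ and $\Om\mu=0$.
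\end{theorem}

The alternatives in (ii) lie in a direction with no noise, so they would be detected without error if $\Om$ were known.

For example, take $\ell=1$, $p\ge124n$ and $\bar\lambda_j=j^{-a}$ with $a>1/2$. For means orthogonal to the leading $n$ eigenvectors, Theorem~\ref{t:delete} gives the optimal squared separation $n^{-a-1/2}$, in place of the unweighted rate $n^{-1}$. If $a<1$ and $p^{1-a}\gg n$, the next result shows that the standard weights recover none of this gain.

\begin{proposition}[Projection and plug-in ridge weights]\label{p:plug}
Let the $Y_t$ be i.i.d.\ $N(\mu,\Om)$ with $\Om\ne0$ and $n\norm\Om_F=o(\tr\Om)$. Let $\Pi$ project onto the span of the centred observations. Uniformly over matrices $M$ with $I-\Pi\preceq M\preceq I$,
\[
\frac{n\mu^\top M\mu}{\norm{\Om^{1/2}M\Om^{1/2}}_F}\le\{1+\op(1)\}\frac{n\norm\mu^2}{\norm\Om_F}.
\]
\end{proposition}

The left side is the signal-to-noise ratio of the quadratic form with weight $M$. The proposition covers projection off sample principal components or Lam--Yao directions, and every normalized plug-in ridge weight $\gamma(S+\gamma I)^{-1}$.

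\begin{theorem}[Null distribution and local power of the sum statistic]\label{t:local}
Let Assumptions~\ref{a:mix} and \ref{a:mom} hold with $\kappa$ fixed, $\beta_n\to0$ and $g/\ell\to0$. Let $m$ and $\gamma$ be deterministic, with $d(\gamma)\to\infty$, $d(\gamma)=o(m)$ and $m=o(N)$. If $n\mu^\top K_\gamma\mu/(\sqrt2s_\gamma)\to\tau\in[0,\infty)$, then
\[
T_S-T_S^\circ=\op(1),\qquad T_S\Rightarrow N(\tau,1).
\]
\end{theorem}

\begin{corollary}[Dynamic factor model]\label{c:factor}
In model \eqref{eq:factor}, let the eigenvalues of $\Sigma_\varepsilon$ be bounded away from $0$ and $\infty$, and let $A^\top\mu=0$. Let Assumptions~\ref{a:mix} and \ref{a:mom} hold with $\kappa$ fixed, $\beta_n\to0$, $g/\ell\to0$ and $m=o(N)$. Take $\gamma=(p/k)^{1/2}$, where $r+1=o(k)$ and $k=o(\min\{m,p\})$. If $n\norm\mu^2/\{2\tr(\Sigma_\varepsilon^2)\}^{1/2}\to\tau<\infty$, then $T_S\Rightarrow N(\tau,1)$.
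\end{corollary}

Thus the local power is that of the Chen--Qin test applied to $\mu+\varepsilon_t$. The loadings and factor strengths are unrestricted, and only an upper bound on $r$ is used.

\section{Conclusion}\label{sec:conc}

The gain from factor adjustment does not require a factor model or an estimate of a loading space. For finitely dependent series with bounded kurtosis, order $n/\ell$ noisy directions can be discounted at any spectrum and in any dimension, and this is the limit for all tests.

The tests given here do not exploit sparsity and do not standardize the coordinates. They require a block length that reflects the range of dependence, and the lower bounds concern the finitely dependent class $\mathcal P$. The constants have not been optimized, and no numerical study is reported. Sparse alternatives and a data-driven block length are natural next questions.

\appendix
\section{Appendix: Intermediate results and proofs}

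By induction on the number of blocks, the law of $(X_1,\dots,X_N)$ is within total variation distance $\beta_n$ of the product of its marginals (Yu, 1994). All upper bounds are therefore proved for i.i.d.\ blocks. The $Z_i$ are then i.i.d.\ with covariance $\Om$, and
\[
\Ee(v^\top Z_1)^4\le\tfrac12(\kappa+3)\norm v_\Om^4\le\kappa\norm v_\Om^4 .
\]
Failure probabilities that are fixed multiples of $\eta$ are reduced to $\eta$ by renaming. For $B\succeq0$, write $h(B)=\tr\{B(I+B)^{-1}\}$.

\subsection{Consequences of the fourth-moment condition}

\begin{lemma}[One sample covariance matrix]\label{l:cov}
Let $S$ be one of the $S_a$, and let $M\succeq0$ and $v$ be deterministic.

(i) $\Ee(Z_1^\top MZ_1)^2\le\kappa\tr^2(M\Om)$ and $\Ee\norm{(S-\Om)v}_M^2\le(\kappa/m)\tr(M\Om)\norm v_\Om^2$.

(ii) Put $B=M^{1/2}\Om M^{1/2}$ and $\widehat B=M^{1/2}SM^{1/2}$. If $\eta\in(0,1)$ and $m\ge256\kappa\{1+h(B)\}/\eta^3$, then each of the events
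\[
I+\widehat B\succeq\tfrac12(I+B),\qquad h(\widehat B)\ge\tfrac14h(B)
\]
has probability at least $1-\eta$.
\end{lemma}

\begin{proof}
(i) Write $M=\sum_ju_ju_j^\top$. By Minkowski's inequality, the $L^2$ norm of $\sum_j(u_j^\top Z_1)^2$ is at most $\sqrt\kappa\tr(M\Om)$. Independence gives
\[
\Ee\norm{(S-\Om)v}_M^2\le m^{-1}\Ee\{(Z_1^\top MZ_1)(v^\top Z_1)^2\},
\]
and the Cauchy--Schwarz inequality completes the proof.

(ii) Let $\zeta_i=(I+B)^{-1/2}M^{1/2}Z_i$. Their covariance $\Gamma=B(I+B)^{-1}\preceq I$ has trace $h=h(B)$, and we may assume $h>0$. Their sample second moment is $\widehat\Gamma=(I+B)^{-1/2}\widehat B(I+B)^{-1/2}$. Put
\[
\Xi=\sup_{\norm v\le1}v^\top(\Gamma-\widehat\Gamma)v\ge0,\qquad \phi(x)=\min(x^2,b^2),\qquad b=(\kappa/\eta)^{1/2}.
\]
The function $\phi$ is $2b$-Lipschitz, and $0\le x^2-\phi(x)\le x^4/(4b^2)$. Let $\sigma_i$ be independent random signs. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12, in its form without absolute values) give
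\begin{align*}
\Ee\Xi&\le\frac{\kappa}{4b^2}+\Ee\sup_{\norm v\le1}\Big\{\Ee\phi(v^\top\zeta_1)-\frac1m\sum_i\phi(v^\top\zeta_i)\Big\}\\
&\le\frac\eta4+4b\,\Ee\Big\|\frac1m\sum_i\sigma_i\zeta_i\Big\|
\le\frac\eta4+4b\sqrt{h/m}\le\frac\eta2 .
\end{align*}
Hence $\widehat\Gamma\succeq\Gamma-I/2$ with probability at least $1-\eta$. Multiplying on both sides by $(I+B)^{1/2}$ gives the first event.

The ordered eigenvalues of $\widehat\Gamma$ are at most those of $\widehat B$, and $x/(1+x)\ge3x/4-x^2/4$ for $x\ge0$. Thus
\[
h(\widehat B)\ge\tfrac34\tr\widehat\Gamma-\tfrac14\norm{\widehat\Gamma}_F^2 .
\]
By (i), both $\Ee(\tr\widehat\Gamma-h)^2$ and $\Ee\norm{\widehat\Gamma-\Gamma}_F^2$ are at most $\Ee\norm{\zeta_1}^4/m\le\kappa h^2/m$. Also $\norm\Gamma_F\le\sqrt h$. So, outside an event of probability at most $64\kappa/m+16\kappa h/m\le\eta$, we have $\tr\widehat\Gamma\ge7h/8$ and $\norm{\widehat\Gamma}_F\le5\sqrt h/4$. These give $h(\widehat B)\ge17h/64$.
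\end{proof}

\subsection{Products of covariance matrices}

For $S,T\succeq0$, define
\[
V(S,T)=(I+TS)^{-1}T=T^{1/2}(I+T^{1/2}ST^{1/2})^{-1}T^{1/2}\succeq0 .
\]
The singular value decomposition of $T^{1/2}S^{1/2}$ shows that
\begin{equation}\label{eq:V}
S^{1/2}V(S,T)S^{1/2}\preceq I,\qquad
\tr\{SV(S,T)\}=h(T^{1/2}ST^{1/2})=h(S^{1/2}TS^{1/2}).
\end{equation}
The formula for the minimum of a ridge criterion gives
\[
y^\top V(S,T)y=\min_u\{\norm{y-S^{1/2}u}_T^2+\norm u^2\},
\]
which is concave in $T$. Hence, for deterministic $S$,
\begin{equation}\label{eq:jensen}
\Ee V(S,S_a)\preceq V(S,\Om).
\end{equation}

\begin{lemma}[The adaptive list]\label{l:grid}
Let $\Om\ne0$, $\eta\in(0,1/4]$ and $\gamma\ge\gamma_0$. There is a constant $C$ depending only on $\eta$ such that, if $m\ge C\kappa\{1+d(\gamma)\}$, then with probability at least $1-4\eta$ the list contains a level $\widehat\gamma$ with
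\[
d(\widehat\gamma)\le C\{1+d(\gamma)\},\qquad
\frac{\Delta(\widehat\gamma)}{\sqrt{d(\widehat\gamma)}}\ge\frac{\Delta(\gamma)}{C\sqrt{d(\gamma)}} .
\]
\end{lemma}

\begin{proof}
We first show that, for each fixed $t>0$,
\begin{equation}\label{eq:dhat}
\Ee\widehat d(t)\le d(t),\qquad
\Pp\{\widehat d(t)\ge d(t)/16\}\ge1-3\eta\quad\text{if }m\ge256\kappa\{1+d(t)\}/\eta^4 .
\end{equation}
Rescale so that $t=1$. Then $\widehat d=\tr\{S_3V(S_3,S_4)\}$, which is symmetric in the two matrices by \eqref{eq:V}. Two applications of \eqref{eq:jensen} give the first claim. By \eqref{eq:jensen}, Markov's inequality and Lemma~\ref{l:cov}(ii) with $M=\Om$, the quantity $h(\Om^{1/2}S_4\Om^{1/2})$ lies in $[d/4,d/\eta]$ with probability at least $1-2\eta$. On this event, apply Lemma~\ref{l:cov}(ii) to $S_3$ with $M=S_4$. This gives the second claim.

Suppose that $d(\gamma)\ge1/4$. Choose a power of two $k\in[d(\gamma)/\eta,2d(\gamma)/\eta]$, so that $1\le k\le m$. With probability at least $1-\eta$ we have $\widehat d(\gamma)\le k$. Then $\widehat\gamma_k\le\gamma$ and $\Delta(\widehat\gamma_k)\ge\Delta(\gamma)$. It remains to show $d(\widehat\gamma_k)\le17k$. This is automatic if $d(\gamma_0)\le17k$. Otherwise choose $t>\gamma_0$ with $d(t)=17k$. By \eqref{eq:dhat}, with probability at least $1-3\eta$ we have $\widehat d(t)>k$, and hence $\widehat\gamma_k\ge t$.

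Suppose that $d(\gamma)<1/4$. Every $t$ with $d(t)\le1/4$ satisfies $t\ge\lambda_1$, so $\Delta(t)/\sqrt{d(t)}$ lies between $1/2$ and $\sqrt2$ times $\norm\mu^2/\norm\Om_F$. At the cost of a factor $3$, replace $\gamma$ by the least such $t\ge\gamma_0$. Either this is $\gamma_0$, which is on the list, or $d(t)=1/4$ and the previous case applies.
\end{proof}

\subsection{Least favourable mixtures}

\begin{lemma}[Two lower bounds]\label{l:lower}
Let $n\ge\ell$. In each of the following cases there are a mixture of null laws in $\mathcal P$ and a mixture of alternatives in $\mathcal P$ under which the distributions of $(Y_1,\dots,Y_n)$ are within total variation distance $0.6$.

(i) All laws have $\Om=\diag(\bar\lambda_j)$, and all alternatives have $n\Delta(\gamma)\ge\bar d(\gamma)^{1/2}/44$.

(ii) All alternatives have $\Om\mu=0$ and $\norm\mu=u$, for any given $u>0$ with $nu^2\le\bar R(62n/\ell)/62$.
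\end{lemma}

\begin{proof}
\emph{Reduction to independent data.} We use the sliding-window selection of Schleimer et al. (2003). Let $U_t$ be i.i.d.\ uniform variables, and let $j_t$ be the index of the largest of $U_{t-\ell+1},\dots,U_t$. The indices $j_{t-1}$ and $j_t$ differ exactly when the largest of $U_{t-\ell},\dots,U_t$ is at an endpoint. This has probability $2/(\ell+1)$. The number $D_n$ of distinct values among $j_1,\dots,j_n$ therefore has $\Ee D_n\le3n/\ell$.

Let $F$ be the sum of the squared multiplicities in $(j_1,\dots,j_\ell)$. Then $\ell^2/D_\ell\le F\le\ell^2$, so $\Ee F\ge\ell^2/3$ by Jensen's inequality. Put $\sigma^2=\ell/\Ee F\ge1/\ell$. Let $G_t$ be i.i.d.\ $N(\mu,\sigma^2\Om)$, independent of $U$, and set $Y_t=G_{j_t}$.

This series is strictly stationary with $\beta(\ell)=0$. Given $U$, the block $X_1$ is $N(\theta,(F/\Ee F)\Om)$. Its covariance is thus $\Om$, and its kurtosis is $3\Ee F^2/(\Ee F)^2\le9$. So the series belongs to $\mathcal P$ whenever $\lambda_j\le\bar\lambda_j$ for all $j$.

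Put $M=\lceil30n/\ell\rceil$. Then $M\le31n/\ell$, $M/\sigma^2\le31n$ and $\Pp(D_n>M)\le0.1$. Given $U$ with $D_n\le M$, the sample is a fixed function of $M$ independent $N(\mu,\sigma^2\Om)$ vectors. It suffices to find mixtures within distance $1/2$ for $M$ such vectors.

\emph{Case (i).} This is the classical random-sign argument; see Laurent et al. (2012). Put $r_j=\bar\lambda_j/(\bar\lambda_j+\gamma)$ and $t_j=r_j/\norm r$. Take $\mu_j=\pm(\sigma^2\bar\lambda_jt_j/M)^{1/2}$ with independent uniform signs. The chi-squared divergence from the null is $\prod_j\cosh t_j-1\le e^{1/2}-1<1$, so the distance is less than $1/2$. Moreover $\Delta(\gamma)=\sigma^2\norm r/M$ and $\norm r^2\ge\bar d(\gamma)/2$, which give the stated bound.

\emph{Case (ii).} Put $q=2M\le62n/\ell$ and $\nu_b=\bar\lambda_{bq+1}$ for $b\ge1$. Let $\Lambda$ be the diagonal $p\times p$ matrix that lists each positive $\nu_b$ exactly $q$ times, followed by zeros. Its eigenvalues are bounded by the $\bar\lambda_j$. Since $\nu_b>0$ implies $bq<p$, its last entry is zero. For a Haar orthogonal matrix $O$, take $\Om=O\Lambda O^\top$, with $\mu=0$ under the null and $\mu=uOe_p$ under the alternative.

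Under both mixtures the $M\times p$ data matrix is invariant under rotations of $\R^p$. Its conditional law given its $M\times M$ Gram matrix is therefore the same under both. The Gram matrix has the law of
\[
\sigma^2\sum_b\nu_bW_b\qquad\text{or}\qquad\sigma^2\sum_b\nu_bW_b+u^2\mathbf 1\mathbf 1^\top,
\]
where the $W_b$ are independent standard Wishart matrices with $q$ degrees of freedom. A fixed rotation of $\R^M$ preserves their law and turns the last term into $Mu^2e_1e_1^\top$.

For such a Wishart matrix, the scalar Schur complement $W_{11}-W_{12}W_{22}^{-1}W_{21}$ is $\chi^2_{q-M+1}$ and is independent of $(W_{12},W_{22})$ (Muirhead, 1982, Theorem 3.2.10). Hence $W_b=\chi_be_1e_1^\top+W_b'$, with $\chi_b\sim\chi^2_{M+1}$ independent of $W_b'$. The distance between the mixtures is therefore at most that between $\xi$ and $\xi+Mu^2$, where
\[
\xi=\sigma^2\sum_b\nu_b\chi_b,\qquad
\operatorname{Var}(\xi)\ge\sigma^4q\sum_b\nu_b^2\ge\sigma^4\bar R(q)^2 .
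\]
The density $f$ of $\xi$ is a convolution of log-concave densities, so it is log-concave. It follows that $\sup f\le\operatorname{Var}(\xi)^{-1/2}$ (Lov\'asz and Vempala, 2007, Lemma 5.5). Shifting a unimodal density by $x>0$ moves it by at most $x\sup f$ in total variation. The distance is thus at most
\[
\frac{Mu^2}{\sigma^2\bar R(q)}\le\frac{31nu^2}{\bar R(62n/\ell)}\le\frac12 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{t:K}}

The claims are unchanged when the data are divided by $\sqrt\gamma$, so assume $\gamma=1$. Write $K=K_1$, $d=d(1)$, $S=S_1$ and $T=S_2$. By symmetry it suffices to bound $D'=K_1(S,T)-K$. Put
\[
V_0=V(\Om,\Om)=\Om(I+\Om^2)^{-1},\qquad V_T=V(\Om,T),\qquad d_T=\tr(\Om V_T).
\]
Then $\tr(\Om V_0)=d$, and \eqref{eq:jensen} gives $\Ee V_T\preceq V_0$ and $\Ee d_T\le d$. Define
\begin{align*}
\mathcal A_1&=\{I+\Om^{1/2}T\Om^{1/2}\succeq\tfrac12(I+\Om^2),\ d_T\le d/\eta\},\\
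\mathcal A&=\mathcal A_1\cap\{I+T^{1/2}ST^{1/2}\succeq\tfrac12(I+T^{1/2}\Om T^{1/2})\}.
\end{align*}
Assume $\epsilon\le\eta^2/16$. Apply Lemma~\ref{l:cov}(ii) to $T$ with $M=\Om$, and then, given $T$, to $S$ with $M=T$. Together with Markov's inequality for $d_T$, this gives $\Pp(\mathcal A)\ge1-3\eta$. On $\mathcal A_1$ we have $V(T,\Om)\preceq2V_0$, and on $\mathcal A$ we also have $V(S,T)\preceq2V_T$. Neither event depends on $x$.

Let $b_0=Kx$, $b_1=K_1(\Om,T)x$, $b_2=K_1(S,T)x$ and $\nu=\norm{b_0}_\Om$. Define
\[
a=(I+\Om^2)^{-1}(I-\Om)x,\qquad u=(I+\Om^2)^{-1}x .
\]
Comparing eigenvalues shows that $\norm a_\Om$, $\norm u_\Om$ and $\norm x_{V_0}$ are all at most $\nu$.

\emph{Step 1: from $b_0$ to $b_1$.} Put $F=T-\Om$. The identities $x-\Om b_0=a$ and $b_0-x=\Om a$ give
\[
(I+T\Om)(b_1-b_0)=(x-b_0)+T(x-\Om b_0)=Fa .
\]
With $H=I+\Om^{1/2}T\Om^{1/2}$, this yields $\Om^{1/2}(b_1-b_0)=H^{-1}\Om^{1/2}Fa$. On $\mathcal A_1$ we have $H^{-2}\preceq H^{-1}\preceq2(I+\Om^2)^{-1}$, so $\norm{b_1-b_0}_\Om^2\le2\norm{Fa}_{V_0}^2$. By Lemma~\ref{l:cov}(i),
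\begin{equation}\label{eq:s1}
\Ee[\norm{b_1-b_0}_\Om^2;\mathcal A_1]\le2\epsilon^2\nu^2,\qquad
\Ee[\norm{b_1}_\Om^2;\mathcal A_1]\le6\nu^2 .
\end{equation}
Next, $x^\top=u^\top(I+T\Om-F\Om)$ and $\Om(I+T\Om)^{-1}=V(T,\Om)$. Therefore
\[
x^\top(b_1-b_0)=u^\top Fa-u^\top FV(T,\Om)Fa .
\]
On $\mathcal A_1$ the last term is at most $2\norm{Fu}_{V_0}\norm{Fa}_{V_0}$ in absolute value. Lemma~\ref{l:cov}(i), with $M=uu^\top$ and with $M=V_0$, gives
\[
\Ee[|x^\top(b_1-b_0)|;\mathcal A_1]\le(\epsilon+2\epsilon^2)\nu^2\le3\epsilon\nu^2 .
\]

\emph{Step 2: from $b_1$ to $b_2$.} Since $(I+TS)b_2=(I+T\Om)b_1$,
\[
b_2-b_1=-Vy,\qquad V=V(S,T),\qquad y=(S-\Om)b_1 .
\]
On $\mathcal A$, \eqref{eq:V} gives $\Om^{1/2}V\Om^{1/2}\preceq2\Om^{1/2}V_T\Om^{1/2}\preceq2I$. Hence $V\Om V\preceq2V\preceq4V_T$, and
\[
\norm{b_2-b_1}_\Om^2\le4\norm y_{V_T}^2,\qquad
|x^\top(b_2-b_1)|\le2\norm x_{V_T}\norm y_{V_T}.
\]
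Now $b_1$, $V_T$ and $\mathcal A_1$ depend only on $T$, which is independent of $S$. Lemma~\ref{l:cov}(i), applied given $T$, and \eqref{eq:s1} yield
\[
\Ee[\norm y_{V_T}^2;\mathcal A_1]\le\frac\kappa m\,\Ee[d_T\norm{b_1}_\Om^2;\mathcal A_1]\le\frac{6\epsilon^2\nu^2}\eta .
\]
Also $\Ee\norm x_{V_T}^2\le\norm x_{V_0}^2\le\nu^2$.

\emph{Step 3: conclusion.} Combining the two steps gives, for every $x$,
\[
\Ee[\norm{D'x}_\Om^2;\mathcal A]\le\frac{52\epsilon^2}\eta\norm{Kx}_\Om^2,\qquad
\Ee[|x^\top D'x|;\mathcal A]\le\frac{8\epsilon}{\sqrt\eta}\norm{Kx}_\Om^2 .
\]
Summing the first bound over $x=\Om^{1/2}e_j$, $j\le p$, gives
\[
\Ee[\norm{\Om^{1/2}D'\Om^{1/2}}_F^2;\mathcal A]\le52\epsilon^2s_1^2/\eta .
\]
Finally, $\norm{Kx}_\Om^2\le\sqrt2\,x^\top Kx$ by \eqref{eq:K}. Markov's inequality proves the three claims.\qed

\subsection{Proof of Theorem~\ref{t:test}}

Put $z=z_{1-\alpha/J}>0$. Then $(1+z)^2\le C_\alpha L$.

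(i) We use Theorem 2.3 of Jing et al. (2003). For i.i.d.\ centred variables $\xi_1,\dots,\xi_m$ with positive variance, put $\omega=\Ee|\xi_1|^3/\{\sqrt m(\Ee\xi_1^2)^{3/2}\}$. It states that, for $0\le z\le\omega^{-1/3}$,
\[
\Pp\Big\{\sum_i\xi_i>z\Big(\sum_i\xi_i^2\Big)^{1/2}\Big\}\le\{1-\Phi(z)\}\{1+C_0(1+z)^3\omega\},
\]
with $C_0$ absolute. Condition on the first $9m$ blocks, which fixes the list and all the $w_\gamma$. Under $H_0$, either $T_\gamma=0$ almost surely, or the bound applies to $\xi_i=w_\gamma^\top X_i$ with $\omega\le\kappa^{3/4}m^{-1/2}$. Summing over the list proves (i). If $z^3>\sqrt m/\kappa^{3/4}$, the claim is trivial for large $C$.

(ii) If $\Om=0$, then $T_\gamma=\sqrt m>z$ for large $C$, so assume $\Om\ne0$. For the adaptive version, condition on $(S_3,S_4)$ and use Lemma~\ref{l:grid}. These matrices are independent of the blocks that enter $T_\gamma$ for a given $\gamma$. It thus suffices to treat a deterministic $\gamma$ on the list that satisfies \eqref{eq:power} with a large constant.

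Write $\hK=\hK_\gamma$, $s=s_\gamma$, $\delta=\theta^\top K_\gamma\theta$ and $t=m\delta/s$. Since $m\ge n/(40\ell)$, \eqref{eq:K} gives $t\ge n\Delta(\gamma)/\{40\sqrt{2d(\gamma)}\}$. By taking $C$ large we can therefore make $\epsilon$ as small as needed, and $t/L$ and $m/L$ as large as needed. Theorem~\ref{t:K} and \eqref{eq:K} give, with probability at least $1-\eta$,
\[
\theta^\top\hK\theta\ge\delta/2,\qquad
\norm{\hK\theta}_\Om^2\le4s\delta,\qquad
\norm{\Om^{1/2}\hK\Om^{1/2}}_F\le2s .
\]
Put $a=\theta^\top w_\gamma$ and $\sigma=\norm{w_\gamma}_\Om$. Given such a $\hK$, the variable $a$ has mean at least $\delta/2$ and variance at most $4s\delta/m=4\delta^2/t$. Moreover $\Ee\sigma^2\le4s\delta+4s^2/m\le8m\delta^2/t$. So, with conditional probability at least $1-64/t-\eta$,
\[
a\ge\delta/4,\qquad \sigma\le12a\sqrt{m/(t\eta)} .
\]
Given $w_\gamma$, with probability at least $1-2\eta$ the numerator of $T_\gamma$ is at least $ma-\sigma\sqrt{m/\eta}$ and the denominator is at most $(a+\sigma)\sqrt{m/\eta}$. For large $t$ the first bound is positive, and then
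\[
T_\gamma\ge\frac{\sqrt{\eta m}\,a}{a+\sigma}-1\ge\frac{\sqrt\eta}2\min\Big(\sqrt m,\frac{\sqrt{t\eta}}{12}\Big)-1>z .
\]
This proves (ii).\qed

\subsection{Proofs of Theorems~\ref{t:minimax} and \ref{t:delete}}

On $\mathcal P$ we have $\beta_n=0$ and $d\le\bar d$. We apply Theorem~\ref{t:test} with $\kappa=9$, $\alpha=0.05$ and $\eta=0.1$. The size is at most $0.1$ once $n/\ell$ exceeds an absolute constant.

\emph{Theorem~\ref{t:minimax}, upper bound.} For $t\ge\gamma$ we have $\Delta(t)\ge(\gamma/t)\Delta(\gamma)$. Choose $t$ at which the expression defining $\Psi$ is at most $2\Psi$. If $n\ge CL\Psi$ with $C$ large, then \eqref{eq:power} holds at level $t$ for every alternative. This proves the claims for the fixed test at level $t$ and for the adaptive test.

\emph{Theorem~\ref{t:minimax}, lower bound.} Suppose that a test with the required errors exists for some $n\ge\ell$, and put $k=62n/\ell$. Its power exceeds its size by at least $0.8$. Lemma~\ref{l:lower}(i), and Lemma~\ref{l:lower}(ii) with $u^2=\gamma\rho$, then force
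\[
\sqrt{\bar d(\gamma)}<44n\rho,\qquad \bar R(k)<62n\gamma\rho .
\]
Take $t=\max\{\gamma,\bar R(k)/\sqrt k\}$. By \eqref{eq:dR}, $\bar d(t)\le2k$, so $\ell\{1+\bar d(t)\}\le125n$. If $t=\gamma$, the second term in $\Psi$ is at most $44n$. Otherwise $t\,\bar d(t)^{1/2}\le\sqrt2\bar R(k)$, and that term is at most $88n$. Hence $\Psi\le213n$.

\emph{Theorem~\ref{t:delete}.} For $\gamma=\bar R(k)/\sqrt k$ we have $d(\gamma)\le2k$ by \eqref{eq:dR}. Also $k\bar\lambda_{2k+1}^2\le\bar R(k)^2$, so $\lambda_{2k+1}\le\gamma$. Therefore
\[
n\Delta(\gamma)\ge n\norm{Q_{2k}\mu}^2/(2\gamma)\ge C\sqrt k/2 .
\]
Thus \eqref{eq:power} holds when $c$ is small and $C$ is large, which proves (i). Part (ii) follows from Lemma~\ref{l:lower}(ii), because the average power over the alternative mixture is at most $0.1+0.6$.\qed

\subsection{Proof of Proposition~\ref{p:plug}}

The centred observations span the row space of an $(n-1)\times p$ matrix $\mathbb Z$ with i.i.d.\ $N(0,\Om)$ rows. For $G=\mathbb Z\mathbb Z^\top$,
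\[
\Ee\norm{G-(\tr\Om)I}_F^2=n(n-1)\norm\Om_F^2=o(\tr^2\Om).
\]
So $G\succeq(\tr\Om)I/2$ with probability tending to one, and then $\Pi=\mathbb Z^\top G^{-1}\mathbb Z$. Since $0\preceq I-M\preceq\Pi$,
\[
\norm{\Om^{1/2}(I-M)\Om^{1/2}}_F\le\tr(\Pi\Om)\le\frac{2\tr(\mathbb Z\Om\mathbb Z^\top)}{\tr\Om}
=\Op\Big(\frac{n\norm\Om_F^2}{\tr\Om}\Big)=\op(\norm\Om_F).
\]
The result follows from this bound and $\mu^\top M\mu\le\norm\mu^2$.\qed

\subsection{Proofs of Theorem~\ref{t:local} and Corollary~\ref{c:factor}}

Drop the subscript $\gamma$. Put $N'=N-4m$, $\xi_i=X_i-\theta$, $\delta=\theta^\top K\theta$ and $H_{ij}=\xi_i^\top K\xi_j$. Since $N'\ell/n\to1$, we have $N'\delta/(\sqrt2s)\to\tau$. Also $s\to\infty$ and $\epsilon\to0$. Theorem~\ref{t:K} and \eqref{eq:K} give
\[
\norm{\Om^{1/2}D\,\Om^{1/2}}_F=\op(s),\qquad
\norm{\hK\theta}_\Om^2=\Op(s/N),\qquad
\theta^\top\hK\theta=\delta+\op(s/N).
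\]
Write
\[
X_i^\top\hK X_j-H_{ij}=\xi_i^\top D\xi_j+\theta^\top\hK(\xi_i+\xi_j)+\theta^\top\hK\theta .
\]
Given $\hK$, the sums of the first two terms over $i\ne j$ are centred, with variances $\op(N^2s^2)$ and $\Op(N^2s)$. Hence
\[
\sum_{i\ne j}X_i^\top\hK X_j=\sum_{i\ne j}H_{ij}+\sqrt2N's\tau+\op(Ns).
\]
The same bounds show that the conditional second moment of $X_i^\top\hK X_j-H_{ij}$ is $\op(s^2)$.

We have $\Ee H_{ij}^2=s^2$. Assumption~\ref{a:mom} and the argument of Lemma~\ref{l:cov}(i) give
\[
\Ee H_{ij}^4\le\kappa\,\Ee(\xi_j^\top K\Om K\xi_j)^2\le\kappa^2s^4 .
\]
The average of the $H_{ij}^2$ is a $U$-statistic, so its variance is at most $2\kappa^2s^4/N'$. By the triangle inequality, the denominator of $T_S$ is $\sqrt2N's\{1+\op(1)\}$. Consequently
\[
T_S=\frac{\sum_{i\ne j}H_{ij}}{\sqrt2N's}+\tau+\op(1).
\]
The same expansion holds for $T_S^\circ$, by taking $D=0$.

Theorem 1 of Hall (1984) applies to a symmetric degenerate kernel $H$. It states that the first term above converges to $N(0,1)$ if
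\[
\frac{\Ee G(\xi_1,\xi_2)^2+\Ee H_{12}^4/N'}{(\Ee H_{12}^2)^2}\to0,\qquad G(x,y)=\Ee\{H(\xi_1,x)H(\xi_1,y)\}.
\]
Here $\Ee G^2=\tr\{(K\Om)^4\}\le2s^2$, so the ratio is at most $2/s^2+\kappa^2/N'\to0$. This proves Theorem~\ref{t:local}.

For the corollary, note that $\gamma\to\infty$. Weyl's inequalities give $\lambda_j(\Sigma_\varepsilon)\le\lambda_j\le\lambda_{j-r}(\Sigma_\varepsilon)$ for $j>r$. Thus $d(\gamma)\asymp k$, and $\sum_{j>r}\lambda_j^2=\tr(\Sigma_\varepsilon^2)+O(r)$. The eigenvalues of $\gamma K$ are $\psi(\lambda_j/\gamma)$, where $\psi(x)=(1+x)/(1+x^2)$ satisfies $|\psi(x)-1|\le x$ and $x\psi(x)\le\sqrt2$. It follows that
\[
\gamma^2s^2=\{1+o(1)\}\tr(\Sigma_\varepsilon^2)+O(r\gamma^2),\qquad
|\gamma\mu^\top K\mu-\norm\mu^2|\le\frac{\mu^\top\Sigma_\varepsilon\mu}\gamma=o(1)\norm\mu^2 .
\]
Since $r\gamma^2=o(p)$, we obtain $n\mu^\top K\mu/(\sqrt2s)\to\tau$, and Theorem~\ref{t:local} applies.\qed

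\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aoshima, M., Yata, K. (2018). Two-sample tests for high-dimension, strongly spiked eigenvalue models. \emph{Statist. Sinica} 28, 43--62.

Ayyala, D.N., Park, J., Roy, A. (2017). Mean vector testing for high-dimensional dependent observations. \emph{J. Multivariate Anal.} 153, 136--155.

Bai, Z., Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. \emph{Statist. Sinica} 6, 311--329.

Blanchard, G., Fermanian, J.-B. (2023). Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. In \emph{Foundations of Modern Statistics}, Springer. arXiv:2109.01730.

Chen, L.S., Paul, D., Prentice, R.L., Wang, P. (2011). A regularized Hotelling's $T^2$ test for pathway analysis in proteomic studies. \emph{J. Amer. Statist. Assoc.} 106, 1345--1360.

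Chen, S.X., Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Ann. Statist.} 38, 808--835.

Hagrass, O., Sriperumbudur, B.K., Li, B. (2024). Spectral regularized kernel two-sample tests. \emph{Ann. Statist.} 52, 1076--1101.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. \emph{J. Multivariate Anal.} 14, 1--16.

Hotelling, H. (1931). The generalization of Student's ratio. \emph{Ann. Math. Statist.} 2, 360--378.

Hsu, D., Kakade, S.M., Zhang, T. (2014). Random design analysis of ridge regression. \emph{Found. Comput. Math.} 14, 569--600.

Jing, B.-Y., Shao, Q.-M., Wang, Q. (2003). Self-normalized Cram\'er-type large deviations for independent random variables. \emph{Ann. Probab.} 31, 2167--2215.

Kim, I., Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. \emph{Bernoulli} 30, 683--711.

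Koltchinskii, V., Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. \emph{Int. Math. Res. Not.} 2015, 12991--13008.

Kong, W., Valiant, G. (2018). Estimating learnability in the sublinear data regime. \emph{Adv. Neural Inf. Process. Syst.} 31.

Lam, C., Yao, Q. (2012). Factor modeling for high-dimensional time series: inference for the number of factors. \emph{Ann. Statist.} 40, 694--726.

Laurent, B., Loubes, J.-M., Marteau, C. (2012). Non asymptotic minimax rates of testing in signal detection with heterogeneous variances. \emph{Electron. J. Stat.} 6, 91--122.

Ledoux, M., Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

Li, H., Aue, A., Paul, D., Peng, J., Wang, P. (2020). An adaptable generalization of Hotelling's $T^2$ test in high dimension. \emph{Ann. Statist.} 48, 1815--1847.

Liu, A., Yan, G., Wang, Z. (2026). Adaptive tests of pricing restrictions with observed and latent factors. arXiv:2611.25549.

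Lov\'asz, L., Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30, 307--358.

Muirhead, R.J. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.

Noskov, F., Puchkin, N., Spokoiny, V. (2025). Dimension-free bounds in high-dimensional linear regression via error-in-operator approach. arXiv:2502.15437.

Oliveira, R.I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields} 166, 1175--1194.

Schleimer, S., Wilkerson, D.S., Aiken, A. (2003). Winnowing: local algorithms for document fingerprinting. \emph{Proc. ACM SIGMOD}, 76--85.

Tsigler, A., Bartlett, P.L. (2023). Benign overfitting in ridge regression. \emph{J. Mach. Learn. Res.} 24(123), 1--76.

Wang, J., Huang, X., Feng, L. (2026). Factor-adjusted location tests for high-dimensional time series. arXiv:2608.08483.

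Wang, P. (2027). When does covariance adjustment cost power in high-dimensional two-sample mean tests? arXiv:2612.45183.

Wang, R., Shao, X. (2020). Hypothesis testing for high-dimensional time series via self-normalization. \emph{Ann. Statist.} 48, 2728--2758.

Wang, R., Xu, X. (2018). On two-sample mean tests under spiked covariances. \emph{J. Multivariate Anal.} 167, 225--249.

Yata, K., Aoshima, M. (2010). Effective PCA for high-dimension, low-sample-size data with singular value decomposition of cross data matrix. \emph{J. Multivariate Anal.} 101, 2060--2077.

Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. \emph{Ann. Probab.} 22, 94--116.

\endgroup
\end{document}
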